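# The mixture statistic can undercount the states of an explosive AR with Markov regime

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Bayesian mixture statistic $q_m$ of a linear Gaussian autoregressive process with Markov regime (AR-MR) as a criterion for the number $m$ of states, without a stability condition. Let $\gamma$ be the Lyapunov exponent of the process. If $\gamma\le0$, then $\log q_m$ differs from the maximized log-likelihood by $o(n)$. If $\gamma>0$, it behaves like a log-likelihood penalized by $\gamma n$ per state. For $\gamma>0$, outside a finite set of values, we find the almost sure limit of the posterior law of $m$, with no prior bound on $m$. The limit is the true number of states when the slopes are distinct. When two regimes share a slope and $\gamma$ exceeds an exact threshold, the posterior concentrates on too few states.

## 1. Introduction

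The purpose of this article is to decide whether the mixture statistic of an AR-MR process can itself be used to count the hidden states when the process is not assumed stable. We show that it can fail in a correctly specified and identifiable model, and we identify the number that it returns instead.

Switching autoregressions have been standard in econometrics since Hamilton [8]. In many specifications, including his, the autoregressive coefficients are common to all regimes. To estimate the number of regimes, Ríos and Rodríguez [15] integrate the likelihood against a Gaussian–Gamma and Dirichlet prior. They compare the resulting statistic $q_m$ with the likelihood, by an inequality containing a term linear in $n$, and use the comparison to calibrate a penalty. They assume a negative Lyapunov exponent.

Their method comes from hidden Markov models (HMM), where mixtures and maximized likelihoods are close to interchangeable; see Liu and Narayan [11], Gassiat and Boucheron [6], and Chambaz, Garivier and Gassiat [1]. Consistency of Bayesian procedures for the number of states has been studied by Gassiat and Rousseau [7], van Havre *et al.* [17], and Chen, Fuh and Kao [2]. Recently Fuh and Pang [5] justified the Laplace approximation of the marginal likelihood in a class that includes switching autoregressions, under drift and regularity conditions. In these settings a parameter costs at most a multiple of $\log n$, which cannot offset the linear loss caused by omitting a state. The known inconsistency of the Bayesian Markov order estimator, due to Csiszár and Shields [3], is an overestimation.

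For nonstationary series the cost of a parameter depends on the growth of the regressors. This idea is due to Phillips and Ploberger [13, 14], and it is our starting point. Repeated explosive roots are also known to make least squares inconsistent in vector autoregressions [12], by a different mechanism. We know of no earlier analysis of the posterior number of regimes in an explosive model.

Our mechanism is the following. If $|Y_t|$ grows like $e^{\gamma t}$, a state can be used at time $t$ only if its slope lies within about $e^{-\gamma t}$ of a true slope. A continuous prior pays for this precision once per state, even when the slopes are equal. Separating two regimes with a common slope gains only a fixed amount per observation, which may be less than $\gamma$. For example, take a common slope $1.03$, a common intercept, and two equally frequent regimes with variances $1$ and $2$. The likelihood ratio of two states against one grows exponentially, yet the posterior probability of a single state tends to one.

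Section 3 gives the exponential rate of $q_m$. That rate does not determine the posterior, because all sufficiently large models share it. Section 4 resolves them on the polynomial scale, uniformly in $m$, and shows how to modify the prior so as to avoid underestimation. The proofs are in Section 5.

## 2. Definitions and introductory comments

An AR-MR process with $m$ states is given by

$$Y_n=\alpha_{X_n}Y_{n-1}+b_{X_n}+\sigma_{X_n}e_n,\qquad Y_0=y_0, \tag{2.1}$$

where $\{X_n\}$ is a Markov chain on $\{1,\dots,m\}$ with transition matrix $A=[a_{ij}]$. Each $\vartheta_i=(\alpha_i,b_i,\sigma_i^2)$ belongs to a fixed product $\Theta$ of three nondegenerate compact intervals, on which $\sigma^2\ge s_0>0$. Let $\Psi_m$ be the set of parameters $\psi=(\vartheta_1,\dots,\vartheta_m,A)$. The data come from $\psi_0\in\Psi_{m_0}$, whose components carry a superscript $0$. Throughout we assume:

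- **S1** All $a^0_{ij}$ are positive, and $\{X_n\}$ is stationary with law $\lambda$.
- **S2** The $e_n$ are i.i.d. standard Gaussian and independent of $\{X_n\}$.
- **S3** The triples $\vartheta^0_1,\dots,\vartheta^0_{m_0}$ are distinct.

The Lyapunov exponent is

$$\gamma=\sum_i\lambda_i\log|\alpha_i^0|\in[-\infty,\infty).$$

Notations

- $\mathcal S$ is the set of true slopes and $r=|\mathcal S|\le m_0$.
- $\xi_t=\alpha^0_{X_t}$, $Z_t=Y_t-\xi_tY_{t-1}$ and $V_t=(\xi_t,Z_t)$. The sequence $\{V_t\}$ is stationary and mixing, and $Z_t^2=o(t)$ a.s.
- $\mathcal N(z;s)$ is the centered Gaussian density of variance $s$, and $C_0=\max\{1,(2\pi s_0)^{-1/2}\}$.
- $C$ and $c$ are positive constants. They may be random and may change from line to line, but they do not depend on time indices or on $\psi$.

## 3. The likelihood function and the mixture statistic

Put

$$g_i(t)=\mathcal N(Y_t-\alpha_iY_{t-1}-b_i;\sigma_i^2)=\mathcal N\big(Z_t-b_i+(\xi_t-\alpha_i)Y_{t-1};\sigma_i^2\big).$$

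We call $(\xi_t-\alpha_i)Y_{t-1}$ the *shift*. The *weight* of a path $x_{s+1},\dots,x_t$ is

$$\prod_{l=s+1}^t g_{x_l}(l)\prod_{l=s+1}^{t-1}a_{x_lx_{l+1}}.$$

Let $P_\psi(s,t)$ be the sum of these weights, with $P_\psi(s,s)=1$. We use the same notation for *extended* parameters, whose matrix is only substochastic. Always

$$P_\psi(s,t)\le mC_0^{t-s},\qquad P_\psi(s,t')\le P_\psi(s,t)P_\psi(t,t')\quad(s\le t\le t').$$

With a uniform initial state the likelihood is $p_\psi=P_\psi(0,n)/m$. We write $\ell_n(m)=\sup_{\Psi_m}\log p_\psi$.

The prior $\pi_m$ on $\Psi_m$ satisfies:

- **H1** The $\vartheta_i$ are i.i.d., with a density on $\Theta$ that is bounded away from $0$ and $\infty$ and does not depend on $m$.
- **H2** The rows of $A$ are Dirichlet$(1/2,\dots,1/2)$, independent of each other and of the $\vartheta_i$.

This includes the prior of [15] restricted to the compact parameter set. The mixture statistic is

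$$q_m=\int_{\Psi_m}p_\psi\,\pi_m(d\psi).$$

**Theorem 3.1.** *The following statements hold a.s. for every $m$.*

1. *If $\gamma\le0$, then $\log q_m=\ell_n(m)+o(n)$.*
2. *If $\gamma>0$, then $\ell_n(m)/n$ converges to a constant $h_m\in[-\infty,\infty)$, and*

$$\lim_{n\to\infty}\frac1n\log q_m=\max_{1\le j\le m}(h_j-j\gamma). \tag{3.1}$$

*In the second case $h_m$ is nondecreasing in $m$, and it is finite exactly when $m\ge r$. Moreover $h_m<h_{m_0}$ for $m<m_0$, and $h_m=h_{m_0}$ for $m\ge m_0$. The $h_m$ depend on the true slopes only through the pattern of equalities among them.*

The proof needs two constructions and four lemmas. For the rest of this section let $\gamma>0$. With $\Pi_t=\xi_1\cdots\xi_t$ we have $t^{-1}\log|\Pi_t|\to\gamma$, so $Y_t/\Pi_t=y_0+\sum_{s\le t}Z_s/\Pi_s$ converges a.s. Given the chain, the limit is a nondegenerate Gaussian variable. Therefore

$$\log|Y_t|=\gamma t+o(t)\quad\text{a.s.} \tag{3.2}$$

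*Reduced models.* Let $\Phi_j$ be the compact set of extended $j$-state parameters whose slopes lie in $\mathcal S$. For $\varphi\in\Phi_j$ define $\Lambda_\varphi(s,t)$ like $P_\varphi(s,t)$, with $g_i(t)$ replaced by

$$f_i(V_t)=\mathbb 1\{\alpha_i=\xi_t\}\,\mathcal N(Z_t-b_i;\sigma_i^2)\le g_i(t).$$

Thus $\varphi$ describes an HMM for $\{V_t\}$. The set $\Phi_0$ has a single element, with $\Lambda=0$. By Kingman's subadditive ergodic theorem [9],

$$h(\varphi):=\inf_L\frac1L\mathbb E\log\Lambda_\varphi(0,L)=\lim_n\frac1n\log\Lambda_\varphi(0,n)\quad\text{a.s.}$$

We define $h_j=\sup_{\Phi_j}h$, and will prove that these are the limits in Theorem 3.1. The first lemma is a version of an argument of Leroux [10].

**Lemma 3.1.** *The function $h$ is upper semicontinuous on $\Phi_j$. If $u>h$ is bounded and lower semicontinuous on $\Phi_j$, then a.s.*

$$\log\Lambda_\varphi(s,t)\le(t-s)u(\varphi)+o(N),$$

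*uniformly in $\varphi\in\Phi_j$ and $0\le s<t\le N$.*

**Lemma 3.2.** *The numbers $h_j$ have the properties listed at the end of Theorem 3.1. Also $h(\varphi)=-\infty$ whenever the slopes of $\varphi$ omit an element of $\mathcal S$.*

*Lifetimes.* Let $\bar\alpha_i$ be the point of $\mathcal S$ nearest to $\alpha_i$, the smaller one in case of a tie. Let $\bar\psi$ be $\psi$ with all slopes rounded in this way. The *lifetime* of state $i$ is

$$T_i=\sup\{t\in\{1,2,\dots\}:|\alpha_i-\bar\alpha_i|\le e^{-\gamma t}\},\qquad\sup\emptyset=0.$$

Put $U_t=\{i:T_i\ge t\}$. Let $\varphi_t\in\Phi_{|U_t|}$ be obtained from $\bar\psi$ by deleting the states outside $U_t$. For an integer $J\ge1$ define

$$\Gamma_N=\gamma\sum_{t=1}^N\min(|U_t|,J).$$

This is $\gamma$ times the sum of the $J$ largest values of $\min(T_i,N)$. By H1, $\pi_m(T_i\ge t)\le Ce^{-\gamma t}$, so $e^{\gamma\min(T_i,N)}$ has prior mean at most $CN$. Summing over the choice of the $J$ states gives

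$$\int e^{\Gamma_N}d\pi_m\le(CmN)^J, \tag{3.3}$$

with $C$ independent of $m$.

**Lemma 3.3.** *Fix $J$ and $\varepsilon>0$. On each $\Phi_j$ with $j<J$, let $u>h$ be bounded and lower semicontinuous. On all $\Phi_j$ with $j\ge J$, let $u$ equal one constant that is at least $\log C_0$. There is $K=K(J)\geq1$ such that a.s., for all large $N$, simultaneously for all $m$ and all extended $m$-state $\psi$:*

1. *The paths on $(0,N]$ that occupy some state $i$ at a time $t>T_i+\varepsilon N$ have total weight at most $me^{-N^2}$.*
2. *For $0\le s<N$,*

$$P_\psi(s,N)\le m^K\exp\Big(\varepsilon N+\sum_{t=s+1}^Nu(\varphi_t)\Big).$$

**Lemma 3.4.** *Let $\varphi\in\Phi_j$ have $h(\varphi)>-\infty$, and let $\varepsilon>0$. There is an open neighborhood $O$ of $\varphi$ in $\Phi_j$ such that a.s., for all large $n$,*

$$P_\psi(0,\tau)\ge c\,e^{(h(\varphi)-\varepsilon)\tau}$$

*whenever $0\le\tau\le n$, $\bar\psi\in O$ and $\min_iT_i\ge\tau+\varepsilon n$.*

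## 4. Bayesian estimation of the number of states

Given any positive prior probabilities $\omega_m$, $m\ge1$, the posterior probability of $m$ is proportional to $\omega_mq_m$. We also consider

$$\widetilde m(n)=\operatorname*{argmax}_{m\ge1}\{\log q_m-pen(n,m)\},$$

where $pen(n,m)$ is nondecreasing in $m$ and is $o(n)$ for each $m$. The choice $pen=0$ is allowed.

**Theorem 4.1.** *Let $\gamma>0$, and suppose that $j\mapsto h_j-j\gamma$ has a unique maximizer $k$. Then*

$$\sup_{m\ne k}\frac{q_m}{q_k}=O(n^{-1/2})\quad\text{a.s.} \tag{4.1}$$

*Consequently, a.s., $\widetilde m(n)=k$ for all large $n$ and the posterior probability of $k$ tends to one.*

*Moreover, fix $m\ge k$ and $\eta>0$. Within the $m$-state model, the posterior probability that the hidden path visits more than $k$ states after time $\eta n$ a.s. tends to zero exponentially fast.*

Every maximizer lies between $r$ and $m_0$. Hence, for given $h_j$, uniqueness fails for only finitely many values of $\gamma$. The last assertion shows that knowing $m_0$ does not help: if $k<m_0$, the posterior leaves the remaining states unused. The rate in (4.1) is attained when $k=1$, by (5.2) below.

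**Corollary 4.1.** *Let $\gamma>0$ and*

$$\gamma_c=\min_{1\le j<m_0}\frac{h_{m_0}-h_j}{m_0-j}\in(0,\infty],\qquad\min\emptyset=\infty.$$

*Then $\gamma_c=\infty$ if and only if the true slopes are distinct. If $\gamma<\gamma_c$, both $\widetilde m(n)$ and the posterior are strongly consistent for $m_0$. If $\gamma>\gamma_c$ and the maximizer $k$ is unique, both converge to $k<m_0$.*

This follows at once from Theorems 3.1 and 4.1. By contrast, Theorem 3.1 shows that for every $\gamma>0$, maximum likelihood with a penalty $o(n)$ eventually rejects each $m<m_0$. The failure is confined to a set of prior measure zero, as Doob's theorem [4] leads one to expect. That set nevertheless includes explosive models with a common slope, for which there is an explicit criterion.

**Corollary 4.2.** *Suppose that all regimes have the same slope $\alpha$ and the same intercept, and that their variances $s_1,\dots,s_{m_0}$ satisfy*

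$$\alpha^2>\frac{\sum_i\lambda_is_i}{\prod_is_i^{\lambda_i}}.$$

*Then a.s. the posterior probability of one state tends to one.*

The example of the introduction follows from $1.03^2>1.5/\sqrt2$.

Underestimation disappears when the prior allows slopes to coincide. Define $q'_m$ by keeping H2 and replacing H1 as follows. Draw a partition of the states from a law that charges every partition. Then draw one slope for each block and one pair $(b_i,\sigma_i^2)$ for each state, independently, from densities bounded away from $0$ and $\infty$ on their ranges.

**Proposition 4.1.** *If $\gamma>0$, then $n^{-1}\log q'_m\to h_m-r\gamma$ a.s. In particular, $q'_m/q'_{m_0}\to0$ exponentially fast for every $m<m_0$.*

The proof of Theorem 4.1 compares a path in a large model with one that uses only $k$ states. The two differ on an initial segment, whose cost is controlled by the next lemma. For a path, let $n_{il}$ count its transitions from $i$ to $l$, and put $n_i=\sum_ln_{il}$. Set

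$$H=h_k-k\gamma,\qquad Q(\tau)=\int P_\psi(\tau,n)\,\pi_k(d\psi).$$

Let $\beta=0$ if $k\le2$, and $\beta=1$ if $k\ge3$.

**Lemma 4.1.** *Under the assumptions of Theorem 4.1, for each $\varepsilon>0$ there is $\delta>0$ such that a.s., for all large $n$ and $0\le\tau\le\delta n$:*

1. *The paths with $\min_{i\le k}n_i\le\delta n$ contribute at most $e^{(H-\delta)n}$ to $Q(\tau)$.*
2. *$Q(\tau)\le Cn^\beta e^{-(h_k-\varepsilon)\tau}q_k$.*

Remark: We do not determine the limit when the maximizer is not unique, nor the polynomial behavior of $q_m$ when $\gamma\le0$. Our proofs use the compactness of $\Theta$, which is also assumed in [15].

## 5. Proofs

**Proof of Lemma 3.1.**

Fix $\varphi$ and a real $v>h(\varphi)$. Choose $L$ with $\mathbb E\log\Lambda_\varphi(0,L)<Lv$. By continuity of $\Lambda$ and monotone convergence, there are an open neighborhood $O$ of $\varphi$ and a number $M$ such that the bounded variable

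$$W=\max\Big\{-M,\ \log\sup_{\varphi'\in O}\Lambda_{\varphi'}(0,L)\Big\}$$

has mean less than $Lv$. Hence $h<v$ on $O$, which proves upper semicontinuity.

Cut $(s,t]$ at the multiples of $L$. For $\varphi'\in O$, submultiplicativity bounds $\log\Lambda_{\varphi'}(s,t)$ by a constant plus the sum of the translates of $W$ over the complete blocks. The $L$-step shift is ergodic, so this bound is at most $(t-s)v+o(N)$, uniformly in $s<t\le N$.

Finally take $v<u(\varphi)$, shrink $O$ so that $u>v$ on it, and extract a finite cover of $\Phi_j$. □

**Proof of Lemma 3.2.**

Adding a state with a zero row and column does not decrease $\Lambda$, so $h_j$ is nondecreasing. Also $h_j\le\log C_0$. If $\varphi$ omits a slope, then $\Lambda_\varphi(0,n)=0$ once that slope has occurred. If $\varphi$ contains all the slopes and has a positive matrix, the weight of one path that follows $\{\xi_t\}$ shows that $h(\varphi)>-\infty$. The definition of $h_j$ uses the elements of $\mathcal S$ only as labels, so only the pattern of equal slopes matters.

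Let $p_0$ be the true density of $(V_1,\dots,V_n)$. It is within constant factors of $\Lambda_{\psi_0}(0,n)$. For $\varphi\in\Phi_j$, the function $\Lambda_\varphi(0,n)/j$ is dominated by the density of an HMM with emissions $f_1,\dots,f_j$. Call its law $\mathbb P'$. For any event $E_n$ determined by $V_1,\dots,V_n$ and any real $v$,

$$\mathbb P\big(E_n,\ \Lambda_\varphi(0,n)\ge e^{-vn}p_0\big)\le je^{vn}\,\mathbb P'(E_n). \tag{5.1}$$

Taking the sure event and $v<0$, the Borel–Cantelli lemma gives $h(\varphi)\le h(\psi_0)$. Thus $h_j=h(\psi_0)$ for $j\ge m_0$.

Now let $j<m_0$. Finite Gaussian mixtures are identifiable [16], so by S3 the law of $V_1$ is not a convex combination of $f_1,\dots,f_j$. By separation in $L^1$, there are a bounded function $G$ and a number $a$ with

$$\max_i\int Gf_i<a<\mathbb EG(V_1).$$

The event $E_n=\{\sum_{t\le n}G(V_t)\ge an\}$ a.s. holds for all large $n$. Hoeffding's inequality, conditionally on the hidden path, gives $\mathbb P'(E_n)\le e^{-2vn}$ for some $v>0$. Then (5.1) yields $h(\varphi)\le h(\psi_0)-v$. The supremum defining $h_j$ is attained by Lemma 3.1, so $h_j<h_{m_0}$. □

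**Proof of Lemma 3.3.**

Let $w=\varepsilon'N$, where $\varepsilon'\le\varepsilon$ will be chosen small. By (3.2), for large $N$ and $w<t\le N$,

$$\big|\log|Y_{t-1}|-\gamma t\big|\le\gamma w/2,\qquad|Z_t|\le N.$$

Consider a visit to state $i$ at such a time $t$.

- If $t>T_i+w$, then $|\xi_t-\alpha_i|>e^{-\gamma(T_i+1)}$. The shift has modulus at least $e^{\gamma(w/2-1)}$.
- If $\xi_t\ne\bar\alpha_i$, then $|\xi_t-\alpha_i|\ge|\xi_t-\bar\alpha_i|/2$. The shift has modulus at least $ce^{\gamma w/2}$.
- If $t\le T_i-w$ and $\xi_t=\bar\alpha_i$, the shift has modulus at most $e^{-\gamma w/2}$. Hence $g_i(t)\le e^{1/N}f_i(V_t)$, where $f_i$ refers to $\bar\psi$.

In the first two cases $g_i(t)\le e^{-N^3}$, and we call the visit *lost*. Paths with a lost visit have total weight at most $mC_0^Ne^{-N^3}\le me^{-N^2}$. This proves part 1.

For part 2, delete from $(s,N]$ the times $t\le w$ and the times within distance $w$ of one of the $J$ largest lifetimes (of any lifetime, if $m<J$). At most $(J+1)(2w+1)$ times are deleted. The remaining times form at most $J+1$ intervals, on each of which $\min(|U_t|,J)$ is constant.

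Consider such an interval $(s',t']$ on which $|U_t|<J$. There $U_t$ is constant, its members satisfy $T_i>t+w$, and all other states satisfy $t>T_i+w$. So the paths on this interval without a lost visit have total weight at most

$$e^{(t'-s')/N}\Lambda_{\varphi_{t'}}(s',t').$$

On every other piece, deleted or not, use the bound $mC_0^{\text{length}}$. Multiply these bounds and apply Lemma 3.1. Since $u$ is bounded, the paths without a lost visit have total weight at most

$$m^{2J+3}\exp\Big(\sum_{t=s+1}^Nu(\varphi_t)+Cw+o(N)\Big),$$

where $C$ depends only on $J$, $u$ and $C_0$. Choose $\varepsilon'$ small and absorb the term $me^{-N^2}$. □

**Proof of Lemma 3.4.**

Given a small $\rho>0$, choose $O$ so that its elements have the slopes of $\varphi$, intercepts and variances within $\rho$ of those of $\varphi$, and transition entries at least $e^{-\rho}$ times those of $\varphi$. For $t\le\tau$, (3.2) gives

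$$|\alpha_i-\bar\alpha_i||Y_{t-1}|\le e^{-\gamma\varepsilon n+o(n)}\le\rho.$$

Therefore, with a nonrandom $C$,

$$P_\psi(0,\tau)\ge\Lambda_\varphi(0,\tau)\exp\Big(-C\rho\sum_{t\le\tau}(1+Z_t^2)\Big).$$

Choose $\rho$ with $C\rho\,\mathbb E(1+Z_1^2)<\varepsilon$. The right side does not depend on $n$, and its exponential rate exceeds $h(\varphi)-\varepsilon$. It is positive for every $\tau$, since otherwise submultiplicativity would force $h(\varphi)=-\infty$. The claim follows. □

**Proof of Theorem 3.1.**

*Part 1.* Given $\varepsilon>0$, choose $\rho>0$ with $\mathbb E\log\max(|\xi_1|,\rho)\le\varepsilon$. By the ergodic theorem, every product of consecutive $|\xi_t|$ with $t\le n$ is at most $e^{\varepsilon n+o(n)}$. Iterating (2.1), we get

$$M_n:=1+\max_{t\le n}|Y_t|=e^{o(n)}.$$

The gradient of $\log g_i(t)$ in $\vartheta_i$ is bounded by $CM_n^2$. Thus $p_{\psi'}\ge cp_\psi$ whenever all $|\vartheta_i'-\vartheta_i|\le1/(nM_n^2)$ and $A'\ge(1-1/n)A$ entrywise. The Dirichlet density is bounded below, so these $\psi'$ have prior mass at least

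$$c(nM_n^2)^{-3m}n^{-m(m-1)}=e^{-o(n)},$$

uniformly in $\psi$. Together with $\log q_m\le\ell_n(m)$, this proves part 1.

*Part 2.* Increasing transition entries increases $\Lambda$, so $h_m$ is attained at some $\varphi$ with a stochastic matrix. Since $P_\varphi\ge\Lambda_\varphi$, we have $\liminf\ell_n(m)/n\ge h_m$. For the reverse inequality, apply Lemma 3.3 with $J=m+1$, taking $u$ equal to any constant greater than $h_m$ on $\Phi_0,\dots,\Phi_m$. The properties of $h_m$ are those of Lemma 3.2.

Let $v>\max_{j\le m}(h_j-j\gamma)$. Apply Lemma 3.3 with $J=m+1$ and $u=v+j\gamma$ on $\Phi_j$ for $j\le m$. It gives

$$P_\psi(0,n)\le m^Ke^{(v+\varepsilon)n+\Gamma_n}.$$

Integrating with (3.3) proves the upper bound in (3.1).

For the lower bound, let $j\ge r$. Apply Lemma 3.4 with $\tau=n$ to a maximizer in $\Phi_j$ whose matrix is stochastic. The set $\{\bar\psi\in O,\ \min_iT_i\ge(1+\varepsilon)n\}$ has $\pi_j$-mass at least $ce^{-j\gamma(1+\varepsilon)n}$. Hence $\liminf n^{-1}\log q_j\ge h_j-j\gamma$.

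It remains to pass from $j$ to $m>j$. Write $(a)_N=a(a+1)\cdots(a+N-1)$. The Dirichlet mean of $\prod_la_{il}^{n_{il}}$ is $\prod_l(1/2)_{n_{il}}/(m/2)_{n_i}$. So for a path $x$ in $\{1,\dots,j\}$, the $\pi_m$-integral of its weight equals the $\pi_j$-integral multiplied by

$$R_{m,j}(x)=\prod_{i\le j}\frac{(j/2)_{n_i}}{(m/2)_{n_i}}.$$

For fixed $m$, the $i$-th factor is of exact order $(n_i+1)^{-(m-j)/2}$. It follows that

$$q_m\ge c\,n^{-j(m-j)/2}q_j, \tag{5.2}$$

which completes the proof. □

**Proof of Lemma 4.1.**

We first make some choices that will also serve for Theorem 4.1. Take $J>k$ with $\log C_0-J\gamma<H-\gamma$. Take $\Delta\in(0,\gamma/2)$ with $h_j-j\gamma<H-\Delta$ for $0\le j<J$, $j\ne k$. For $0<\zeta<\Delta$ put

$$u=h_k+\zeta\ \text{ on }\Phi_k,\qquad u=H-\Delta+\gamma\min(j,J)\ \text{ on }\Phi_j,\ j\ne k. \tag{5.3}$$

This function is admissible in Lemma 3.3 and is nondecreasing in $j$. Note that $h_{k-1}<h_k$, and that $q_k=e^{Hn+o(n)}$ by Theorem 3.1. Let $\mathcal M$ be the compact set of maximizers of $h$ in $\Phi_k$.

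*Step 1: parameters that do not contribute.* Let $\mathcal C\subset\Phi_k$ be closed and disjoint from $\mathcal M$. We claim that for some $\delta_1>0$, all large $n$ and $\tau\le\delta_1n$,

$$P_\psi(\tau,n)\le e^{(H-3\delta_1)n+\Gamma_n} \tag{5.4}$$

for every extended $k$-state $\psi$ such that $\bar\psi\in\mathcal C$ or $\min_iT_i<n/2$.

Choose $\Delta'\in(0,\Delta]$ with $h<h_k-\Delta'$ on $\mathcal C$. Lower $u$ to $h_k-\Delta'$ on $\mathcal C$, which preserves lower semicontinuity. For the parameters in question, $u(\varphi_t)-\gamma|U_t|$ is at most $H+\zeta$ at all times, and at most $H-\Delta'$ for $t\ge n/2$. Lemma 3.3 with accuracy $\zeta$ gives, for $\tau<n/2$,

$$\log P_\psi(\tau,n)\le\Gamma_n+Hn+|H|\tau+2\zeta n-\Delta'n/2+O(1).$$

Taking $\zeta$ and $\delta_1$ small proves (5.4). By (3.3), the right side of (5.4) has $\pi_k$-integral at most $e^{(H-2\delta_1)n}$ for large $n$.

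*Step 2: proof of part 1.* If a row of the matrix of $\varphi\in\Phi_k$ vanishes, the corresponding state can occur only at the last time. Then $h(\varphi)\le h_{k-1}<h_k$. By compactness, all row sums on $\mathcal M$ therefore exceed some $\theta\in(0,1)$. Let $\mathcal C$ be the set where some row sum is at most $\theta$.

Multiply row $i$ of $A$ by $\theta$. This puts $\bar\psi$ in $\mathcal C$ and leaves $\Gamma_n$ unchanged. It multiplies the weight of any path with $n_i\le\delta n$ by at least $\theta^{\delta n}$. By Step 1, the paths in part 1 contribute at most $k\theta^{-\delta n}e^{(H-2\delta_1)n}$. This suffices when $\delta$ is small.

*Step 3: proof of part 2.* We may assume $\varepsilon\le1/2$ and $\tau\ge1$, since $Q(0)=kq_k$. Cover $\mathcal M$ by finitely many neighborhoods from Lemma 3.4, applied with $\varepsilon/2$. Let $\mathcal W$ be their union, and put

$$\mathcal G=\{\psi\in\Psi_k:\bar\psi\in\mathcal W,\ \min_iT_i\ge n/2\}.$$

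On $\mathcal G$ we have

$$P_\psi(0,t)\ge ce^{(h_k-\varepsilon/2)t}\qquad(0\le t\le n/4). \tag{5.5}$$

By Step 1, the complement of $\mathcal G$ contributes at most $e^{(H-2\delta_1)n}$ to $Q(\tau)$, for a new $\delta_1>0$. This is at most $e^{-(h_k-\varepsilon)\tau}q_k$ if $\tau\le\delta n$ and $\delta$ is small. It remains to join the two time segments on $\mathcal G$.

*Case $k\ge3$.* Tilt the prior by the weight of a fixed path. Then $a_{il}$ has law $\mathrm{Beta}(n_{il}+1/2,\ n_i-n_{il}+(k-1)/2)$, which stochastically dominates $\mathrm{Beta}(1/2,n+k/2)$. So the probability that $a_{il}<c_1/n$ is at most $C\sqrt{c_1}$, uniformly in the path. For small $c_1$, matrices with an entry below $c_1/n$ thus carry at most half of $Q(\tau)$. For all other matrices,

$$P_\psi(0,n)\ge\frac{c_1}{n}P_\psi(0,\tau)P_\psi(\tau,n).$$

Using (5.5) and integrating over these matrices in $\mathcal G$ proves part 2 with $\beta=1$.

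*Case $k\le2$.* We claim that every $\varphi\in\mathcal M$ has the following property:

$(*)$ For all states $i,l$ and every $a\in\mathcal S$, there is a state $z$ with slope $a$ and $a_{iz}a_{zl}>0$.

- If $k=1$, then $r=1$ and the single entry is positive by Step 2.
- If $k=r=2$, the two states carry different slopes. By S1 every ordered pair of slopes occurs consecutively in $\{\xi_t\}$. Since $h(\varphi)$ is finite, all entries are positive.
- Let $k=2$ and $r=1$. If $a_{12}a_{21}=0$, paths of positive weight switch at most once, and Lemma 3.1 on $\Phi_1$ gives $h(\varphi)\le h_1$. If $a_{11}=a_{22}=0$, these paths alternate, and the ergodic theorem along even and odd times gives $h(\varphi)\le\frac12\mathbb E\log(f_1f_2)\le h_1$. Both conclusions contradict $h_1<h_2$. In the remaining cases $A^2$ is positive, which is $(*)$.

We may therefore choose $\mathcal W$ so that the products in $(*)$ are bounded below on it. For $\psi\in\mathcal G$, join times $\tau-1$ and $\tau+1$ through a state $z$ with $\bar\alpha_z=\xi_\tau$. Its shift has modulus at most $1$ for large $n$, so

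$$g_z(\tau)\ge e^{-C(1+Z_\tau^2)}\ge ce^{-\varepsilon\tau/2}.$$

Hence

$$P_\psi(0,n)\ge ce^{-\varepsilon\tau/2}P_\psi(0,\tau-1)P_\psi(\tau,n).$$

This also holds for $\tau=1$, where only the outgoing transition is needed. Using (5.5) and integrating proves part 2 with $\beta=0$. □

**Proof of Theorem 4.1.**

For $m<k$, the ratio $q_m/q_k$ decays exponentially by (3.1). Let $m>k$; below, the constants do not depend on $m$. For a path $x$ on $(0,n]$, let $\tau(x)$ be the last time $t$ such that $x_t,\dots,x_n$ contains $k+1$ distinct states. Put $\tau(x)=0$ if there is no such time. We use Lemma 3.3 with the function (5.3) and with accuracy $\zeta$.

*Step 1: paths with $\tau(x)>\eta n$.* Fix $\eta\in(0,1)$. If fewer than $k+1$ states have $T_i\ge(\eta-\zeta)n$, part 1 of Lemma 3.3 bounds the weight of these paths by $me^{-n^2}$. Otherwise $|U_t|\ge k+1$ for $t\le(\eta-\zeta)n$, and part 2 gives

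$$P_\psi(0,n)\le m^K\exp\big(\Gamma_n+(H+2\zeta)n-\Delta\lfloor(\eta-\zeta)n\rfloor\big).$$

Take $\zeta$ small and use (3.3). For large $n$, these paths contribute to $q_m$ at most

$$m^{K+J}e^{(H-\eta\Delta/2)n}. \tag{5.6}$$

For fixed $m$ we have $q_m=e^{Hn+o(n)}$, so this proves the last assertion of the theorem.

*Step 2: paths with $\tau(x)=\tau\le\eta n$.* There is a set $U$ of $k$ states that contains $x_{\tau+1},\dots,x_n$, and that does not contain $x_\tau$ if $\tau\ge1$. There are at most $m^k$ choices of $U$. Bound the transition at time $\tau$ by one. For given $\tau$ and $U$, these paths then have total weight at most

$$F_\psi(\tau)\,P_{\psi|U}(\tau,n).$$

Here $\psi|U$ is the restriction of $\psi$ to $U$, and $F_\psi(\tau)$ is the weight of the paths on $(0,\tau]$ that end outside $U$, with $F_\psi(0)=1$.

The second factor does not depend on $(\vartheta_i)_{i\notin U}$. We claim that integrating the first factor over these variables gives

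$$\int F_\psi(\tau)\le Cm^{K+J}e^{(h_k-\Delta/2)\tau}, \tag{5.7}$$

uniformly in the other parameters.

For bounded $\tau$, use $F_\psi(\tau)\le mC_0^\tau$. For large $\tau$, apply Lemma 3.3 with $N=\tau$. If all states outside $U$ have $T_i<(1-\zeta)\tau$, then $F_\psi(\tau)\le me^{-\tau^2}$. Otherwise $\nu_t:=\min(|U_t\setminus U|,J)\ge1$ for $t\le(1-\zeta)\tau$. At these times the monotonicity of (5.3) gives $u(\varphi_t)\le h_k-\Delta+\gamma\nu_t$. At the other times $u$ is bounded, uniformly in $\zeta$. Thus

$$F_\psi(\tau)\le Cm^K\exp\Big((h_k-\Delta+C'\zeta)\tau+\gamma\sum_{t\le\tau}\nu_t\Big),$$

with $C'$ nonrandom and independent of $\zeta$. Taking $\zeta$ small and applying (3.3) to the states outside $U$ proves (5.7).

Now consider the second factor. Its $\pi_m$-integral is the sum defining $Q(\tau)$, with each path multiplied by

$$R_{m,k}(x)=R_{k+1,k}(x)\prod_{i\le k}\frac{((k+1)/2)_{n_i}}{(m/2)_{n_i}}.$$

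Put $p=k+K+J$. For large $n$ some $n_i$ is at least $p$, so the last product is at most $Cm^{-p}$. Also $R_{k+1,k}\le1$ always, and $R_{k+1,k}\le Cn^{-k/2}$ when $\min_in_i>\delta n$.

Take $\delta$ from Lemma 4.1 with $\varepsilon=\Delta/4$. Choose $\eta\le\delta$ with $\eta|h_k|<\delta/2$. Then

$$\int P_{\psi|U}(\tau,n)\,d\pi_m\le Cm^{-p}\Big(n^{\beta-k/2}e^{-(h_k-\Delta/4)\tau}q_k+e^{(H-\delta)n}\Big).$$

Multiply by (5.7) and sum over $U$ and $\tau$. The powers of $m$ cancel, and the first term gives a convergent geometric series in $\tau$. These paths therefore contribute at most

$$Cn^{\beta-k/2}q_k+Cne^{(H-\delta/2)n}.$$

Since $\beta-k/2\le-1/2$ for every $k$, this bound and (5.6) prove (4.1) for $m\le n^5$.

*Step 3: $m>n^5$.* By the Dirichlet formula, every path has prior probability at most $(2n/m)^n$. Its integrated product of emission densities is at most $C_0^n$. At most $m^{n/2}n^n$ paths use no more than $n/2$ states.

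Any other path visits at least $n/4$ distinct states after time $n/4$. Select one such visit $t$ for each of these states. Integration over the slope gives, for large $n$,

$$\int g_i(t)\,d\pi_m\le\frac{C}{|Y_{t-1}|}\le e^{-\gamma n/8}.$$

The $\vartheta_i$ are independent and there are $m^n$ paths in all, so

$$q_m\le\Big(\frac{2C_0n^2}{\sqrt m}\Big)^n+(2C_0n)^ne^{-\gamma n^2/32}.$$

This tends to zero faster than any exponential, uniformly in $m>n^5$. The proof of (4.1) is complete.

The posterior odds against $k$ are at most $\omega_k^{-1}\sup_{m\ne k}q_m/q_k$, which tends to zero. For $\widetilde m(n)$, the values $m>k$ are excluded by (4.1) and the monotonicity of the penalty. The values $m<k$ are excluded by (3.1), because the penalty is $o(n)$. □

**Proof of Corollary 4.2.**

The hypothesis implies $\gamma=\log|\alpha|>0$. The one-state model with the common intercept and variance $\sum_i\lambda_is_i$ gives

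$$h_1\ge-\tfrac12\log\Big(2\pi e\sum_i\lambda_is_i\Big).$$

The ratio of $p_0$ to the conditional density of $(V_1,\dots,V_n)$ given the chain has mean one. By the Borel–Cantelli lemma it is eventually at most $n^2$, whence

$$h_{m_0}\le-\tfrac12\sum_i\lambda_i\log(2\pi es_i).$$

The hypothesis now yields $h_{m_0}-h_1<\gamma$. For $j\ge2$ we obtain $h_j-j\gamma\le h_{m_0}-2\gamma<h_1-\gamma$. So Theorem 4.1 applies with $k=1$. □

**Proof of Proposition 4.1.**

For $m<r$, use $\log q'_m\le\ell_n(m)$. Let $m\ge r$, and take a maximizer $\varphi\in\Phi_m$ with a stochastic matrix. Grouping its states by slope gives a partition with $r$ blocks. Under this partition, the set in Lemma 3.4 with $\tau=n$ has prior mass at least $ce^{-r\gamma(1+\varepsilon)n}$. This proves the lower bound.

For the upper bound apply Lemma 3.3 with $J=m+1$. On $\Phi_0,\dots,\Phi_m$, take $u=h_m+\varepsilon$ at the parameters that contain all $r$ slopes, and $u=h_m-r\gamma$ at the others. Both sets are open, and $h=-\infty$ on the second. Let $T^*$ be the number of times $t\le n$ at which $\varphi_t$ contains all the slopes. Then

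$$P_\psi(0,n)\le m^K\exp\big((h_m-r\gamma+2\varepsilon)n+r\gamma T^*\big).$$

The event $T^*\ge t$ requires $r$ different blocks to have lifetimes at least $t$, so its prior probability is at most $Ce^{-r\gamma t}$. Hence $e^{r\gamma T^*}$ has prior mean at most $Cn$, and the upper bound follows. □
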